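\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Minimax optimal cameras in the stochastic inverse problem for exponential Radon transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The statistical theory of the exponential Radon transform assumes that the line of each observation is known. A SPECT camera, however, records only the point at which a photon is absorbed. In this article we make the camera part of the design. We determine the minimax risk over all estimators, all collimators and all absorbing detectors of thickness $\delta$, even when the camera may be rebuilt in response to the data. For a planar source of Sobolev smoothness $\beta$ and exposure $n$, the mean integrated squared error is $(\sqrt\delta/n)^{\beta/(\beta+2)}+n^{-2\beta/(2\beta+3)}$, up to a factor $n^{o(1)}$. No collimator or coded aperture allows a conventional detector to attain the rate known for line data. A fractal array of small crystals attains that exponent, and we find exactly how small the crystals must be. The proof rests on two sharp results about visibility in the plane.
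\end{abstract}

\section{Introduction}

The exponential Radon transform (ERT) of a compactly supported function $f$ on $\mathbb R^2$ is
\begin{align}
T_\mu f(\theta,s)=\int\limits_{x\cdot\theta=s}e^{\mu x\cdot\theta^\perp}f(x)\,dx,\qquad \theta\in\mathrm S^1,\ s\in\mathbb R .
\end{align}
It models single photon emission computed tomography (SPECT) in a body of constant attenuation $\mu$. Up to a known factor, it is the flux of photons that leave the body along the line $x\cdot\theta=s$ in the direction $\theta^\perp$. Tretiak and Metz \cite{TM} inverted it by a filtered backprojection (FBP), see also \cite{Nat}.

\par\noindent Minimax theory for tomography goes back to Johnstone and Silverman \cite{JS} and to Korostel\"ev and Tsybakov \cite{KT}. For the ERT, Abhishek \cite{Ab} showed that $n$ noisy samples on random lines determine a function of smoothness $\beta$ with optimal squared $L^2$ error of order $n^{-2\beta/(2\beta+3)}$. Adaptive estimation is treated in \cite{AA}. In all these works the line of each observation is known. This is natural in positron emission tomography, where a pair of photons marks the line. In SPECT there is only one photon, and its direction must be inferred from shadows. The usual device is a collimator, which discards more photons as the resolution is made finer. This trade-off has been analysed for particular families of cameras, for instance by Fessler \cite{Fe} and by Nillius and Danielsson \cite{ND}. Ma et al.\ \cite{Ma} proposed to ease it by self-collimation, in which layers of detector crystals shade one another. We know of no earlier minimax bound that covers all detector geometries.

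\par\noindent The problem turns out to be one of incidence geometry. Falconer \cite{Fa} showed that sets with infinitely fine structure can cast essentially arbitrary shadows. At a finite scale $\delta$ there are restrictions. Cohen, Pohoata and Zakharov \cite{CPZ}, in their work on Heilbronn's triangle problem, proved that if each of $N$ points in the unit square lies on a line that stays $\delta$ away from the other points, then $N\le\delta^{-3/2-o(1)}$. After constructions by Logunov and Zakharov \cite{LZ} and by Hunter, Pohoata, Verstra\"ete and Zhang \cite{HPVZ}, Pohoata \cite{Po} used number fields to show that the exponent is sharp. We have to strengthen both results. A photon needs only a free half-line, so we need a one-sided form of the upper bound. And a free tube of width $\delta$ carries too few photons, so we need a configuration of the same size in which every point has a free cone of the much larger angle $\sqrt\delta$.

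\par\noindent In this article we prove both statements, and deduce that the minimax risk over all cameras with $\delta$-thick detectors is, uniformly in $\delta$,
\begin{align}\label{law}
r_n(\delta)=n^{o(1)}\Big[\big(\sqrt\delta/n\big)^{\frac{\beta}{\beta+2}}+n^{-\frac{2\beta}{2\beta+3}}\Big].
\end{align}
For detectors of bounded perimeter the exact order is $n^{-2\beta/(2\beta+4)}$. Section 2 describes the model. Section 3 contains the two geometric theorems. In Section 4 we construct a camera and a kernel estimator. In Section 5 we prove the matching lower bound and state the precise form of (\ref{law}) as Theorem \ref{main}.

\section{Mathematical set-up and definitions}

Let $B$ be the closed unit disc. We write $\theta=(\cos\varphi,\sin\varphi)$ and $\theta^\perp=(-\sin\varphi,\cos\varphi)$. A point $\ell=(\varphi,s)$ of $Z=\mathrm S^1\times\mathbb R$ stands for the line $x\cdot\theta=s$ oriented by $\theta^\perp$, and $d\ell=d\varphi\,ds$. Fix $\beta>1$, $L>0$ and $\mu\ge0$. We make the following assumptions.\\
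\textbf{Assumption 1 (A1):} The source $f$ is non-negative and supported in $B$.\\
\textbf{Assumption 2 (A2):} Its Fourier transform satisfies $\int(1+|\xi|^2)^\beta|\widetilde f(\xi)|^2d\xi\le L$.\\
We call this class $H_+(\beta,L)$. Its members are uniformly bounded.\\
\textbf{Assumption 3 (A3):} The body is the disc of radius $2$ and has attenuation $\mu$. The times and lines of the photons that leave it form a Poisson process on $[0,1]\times Z$ with intensity
\begin{align*}
n\,g_f(\ell)\,dt\,d\ell,\qquad g_f=e^{-\mu\sqrt{4-s^2}}\,T_\mu f\quad(g_f=0\text{ for }|s|>1).
\end{align*}
This process is seen only through a camera.

\begin{definition}
A detector is a compact set $D\subset\{2\le|z|\le20\}$ whose boundary has finite length and is regular at all but finitely many points. Regular means that $D$ is locally the region on one side of a $C^1$ curve. The detector is $\delta$-thick if every regular boundary point lies on a closed disc of radius $\delta$ contained in $D$. A collimator is any measurable function $m:Z\to[0,1]$, and a camera is a pair $(D,m)$.
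\end{definition}

\noindent A photon on the line $\ell$ passes the collimator with probability $m(\ell)$. It is then absorbed at the first point $z\in\partial D$ that it meets, if there is one, and the pair $(t,z)$ is recorded exactly. Rings, rounded plates and finite unions of discs are detectors. Parallel holes, pinholes, coded apertures and all other arrangements of passive absorbing material are collimators.

\begin{definition}
A strategy divides $[0,1]$ into finitely many intervals. At the start of each interval it chooses a camera for every time in that interval, measurably in the time and in the earlier records. The minimax risk is
$$r_n(\delta)=\inf\ \sup_{f\in H_+(\beta,L)}E_f\|\hat f_n-f\|_2^2 ,$$
where the infimum is over all strategies that use only $\delta$-thick detectors and all estimators $\hat f_n$ based on their records.
\end{definition}

\noindent We always take $0<\delta\le1/10$ and $n\ge10^{\beta+3/2}$, and we put
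\begin{align}\label{rate}
\delta_n=\max\big\{\delta,\ n^{-2/(2\beta+3)}\big\}\le\tfrac1{10},\qquad \Psi_n^2(\delta)=\big(\sqrt{\delta_n}/n\big)^{\beta/(\beta+2)} .
\end{align}
Thus $\Psi_n^2(\delta)$ is the larger of the two terms in the bracket in (\ref{law}). Let $\nu$ be the outer unit normal of $D$ and $dz$ the arc length on $\partial D$.

\begin{definition}
A direction $e\in\mathrm S^1$ is free at a regular point $z\in\partial D$ if $z+re\notin D$ for $0<r\le1$. Let $v_D(z)$ be the supremum of $\nu(z)\cdot e$ over the free directions, or $0$ if there are none. The exposed length of $D$ is $V(D)=\int_{\partial D}v_D(z)\,dz$.
\end{definition}

\noindent The pairs $(z,e)$ with $e$ free and $\nu\cdot e>0$ form an open set, so $v_D$ is measurable. Clearly $V(D)$ is at most the perimeter of $D$. In the coordinates $(z,e)$ the measure on lines is $d\ell=|\nu\cdot e|\,dz\,de$. In particular, tangent lines form a null set, as do the lines through the irregular points.

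\par\noindent Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $\beta$, $L$, $\mu$ and a small exponent $\varepsilon$.

\section{Visibility in the deterministic setting}

In this section $(x,y)$ are Cartesian coordinates in the plane. A triple $\omega=(x,y,a)$ stands for the point $(x,y)$ together with the line of slope $a$ through it. The height of the point of $\omega'$ above the line of $\omega$ is
$$\Delta(\omega,\omega')=y'-y-a(x'-x).$$
We first construct the detector.

\begin{theorem}\label{array}
For every $\varepsilon\in(0,1)$ there is $c\in(0,1/10]$ with the following property. For every $\delta\in(0,1/10]$ there are $N\ge c\,\delta^{-3/2+\varepsilon}$ closed discs $D_1,\dots,D_N$ of radius $\delta$, with centres in $[0,1]^2$, and slopes $a_1,\dots,a_N\in[0,1]$, such that a line which meets $D_i$ and has slope within $c\sqrt\delta$ of $a_i$ meets no other disc.
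\end{theorem}

\noindent The lines described here have total measure $\gtrsim\delta^\varepsilon$. For a photon on one of them, the disc that absorbs it reveals its direction to within $\sqrt\delta$. The proof combines Behrend's use of digits and convexity \cite{Be}, the tangents to a parabola used in \cite{HPVZ,Po}, and the self-affine maps of \cite{LZ}. The new point is that the digits of successive generations are interleaved.

\begin{proof}
Fix integers $k,M\ge2$, and put $b=20kM$ and $Q=b^{k+1}$. For $u\in\mathbb Z^k$ let
$$\xi(u)=\sum_{j=0}^{k-1}u_jb^{kj},\qquad \alpha(u)=\sum_{j=0}^{k-1}u_jb^{-kj}.$$
For an integer $r\ge0$ we have $Q^{-r}\alpha(u)\xi(u')=\sum_{i,j}u_iu'_j\,b^{k(j-i)-(k+1)r}$. If $j-i>r$, the exponent is at least $k+1-(j-i)\ge2$. If $j-i\le r$, it is at most $-r$, and it vanishes only when $r=0$ and $i=j$. Write $O_1(X)$ for a real number of modulus at most $X$. Then, modulo $b^2\mathbb Z$,
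\begin{equation}\label{digits}
\begin{aligned}
\alpha(u)\xi(u')&\equiv u\cdot u'+O_1\big(|u|_1|u'|_1b^{-1}\big),\\
Q^{-r}\alpha(u)\xi(u')&\equiv O_1\big(|u|_1|u'|_1b^{-r}\big)\qquad(r\ge1).
\end{aligned}
\end{equation}

To a word $(u^0,\dots,u^{T-1})$ with letters in $\{0,\dots,M-1\}^k$ we attach the triple $\omega=(x,y,a)$ given by
\begin{gather*}
x=\sum_tQ^{-t}\xi(u^t),\qquad a=\sum_tQ^{-t}\alpha(u^t),\\
y=\sum_{s<t}Q^{-s-t}\alpha(u^s)\xi(u^t)+\frac12\sum_tQ^{-2t}|u^t|^2 .
\end{gather*}
Let $\omega'$ come from a different word $(v^t)$. Put $d^t=v^t-u^t$, let $\tau$ be the first index with $d^\tau\ne0$, and write $d=d^\tau$. Since $\alpha$ and $\xi$ are linear,
\begin{align*}
Q^{2\tau}\Delta(\omega,\omega')={}&\sum_{\tau\le s<t}Q^{-(s+t-2\tau)}\big[\alpha(d^s)\xi(v^t)-\alpha(u^t)\xi(d^s)\big]\\
&+\sum_{t\ge\tau}Q^{-(2t-2\tau)}\Big[\frac{|v^t|^2-|u^t|^2}{2}-\alpha(u^t)\xi(d^t)\Big].
\end{align*}
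Group the terms by their factor $Q^{-r}$ and apply (\ref{digits}). Modulo $b^2\mathbb Z$, those with $r=0$ or $1$ give $|d|^2/2+O_1(3|d|_1/20)$. For each $r\ge2$ there are at most $r+2$ terms, each congruent to $O_1((kM)^2b^{-r})$, and together they give $O_1(1/80)$. As $1\le|d|_1\le|d|^2\le kM^2$, the whole sum is congruent to a number in $[1/4,b^2/2]$. Hence
\begin{align}\label{gap}
\operatorname{dist}\big(Q^{2\tau}\Delta(\omega,\omega'),\,b^2\mathbb Z\big)\ge1/4 .
\end{align}

Now let $W$ be the set of sums $b^2\sum_{t<T}w_tQ^{-2t}$ with integers $0\le w_t<b^{2k}/16$. It has $(b^{2k}/16)^T$ elements, and they are at least $Q^{-2T}$ apart. For $w,w'\in W$, the number $Q^{2\tau}(w'-w)$ is within $1/8$ of $b^2\mathbb Z$. Our configuration consists of all triples $(x,y+w,a)$ with $w\in W$. There is $C=C(k,M)\ge1$ such that all their coordinates lie in $[0,C]$, and $|x'-x|\le CQ^{-\tau}$ in the situation above.

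Take two distinct triples, and change the slope of the first by at most $Q^{-T}/(16C)$. If their words differ, then (\ref{gap}) gives
$$|\Delta|\ge Q^{-2\tau}/8-Q^{-T-\tau}/16\ge Q^{-2T}/16 .$$
If their words agree, then $|\Delta|=|w'-w|\ge Q^{-2T}$. Apply the map $(x,y,a)\mapsto(x/C,y/C^2,a/C)$. We obtain triples in $[0,1]^3$ for which $|\Delta|\ge Q^{-2T}/(16C^2)$, even after a change of slope by up to $Q^{-T}/(16C^2)$.

Let $T\ge1$ be the largest integer with $Q^{-2T}\ge64C^2\delta$. If there is none, a single disc proves the theorem. Centre the discs at the points of the configuration. If a line with slope of modulus at most $1.1$ meets two discs, then the parallel line through one centre passes within vertical distance $3\delta$ of the other. Since $|\Delta|\ge4\delta$, the discs have the required property when $c\le1/(2C)$. Finally $N=(M^kb^{2k}/16)^T$, and
$$M^kb^{2k}/16=b^{3k}/\big(16(20k)^k\big)\ge Q^{3-2\varepsilon}$$
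if first $k$ and then $M$ are taken large. As $Q^{2T}\gtrsim1/\delta$, we get $N\gtrsim\delta^{-3/2+\varepsilon}$.
\end{proof}

\noindent These discs have exposed length $\gtrsim N\delta\gtrsim\delta^{-1/2+\varepsilon}$. The next theorem says that the exponent cannot be improved.

\begin{theorem}\label{exposed}
For every $\varepsilon>0$, every $\delta$-thick detector satisfies $V(D)\le C_\varepsilon\delta^{-1/2-\varepsilon}$.
\end{theorem}

\noindent We need two lemmas. The first is a form of the high-low inequality of Roth \cite{Ro} and of Guth, Solomon and Wang \cite{GSW}, see \cite[Theorem 1.7]{CPZ}. We include a proof because we need asymmetric test functions. Write $\phi_r=r^{-1}\phi(\cdot/r)$, and $|\sigma|$ for the total mass of a measure $\sigma$.

\begin{Lemma}\label{highlow}
Let $\sigma_1$ and $\sigma_2$ be finite measures on $[0,1]^2$ and $[0,1]\times\mathbb R$. Let $0<r\le1$, and let $M_i$ be the supremum of the $\sigma_i$-masses of squares of side $r$. If $\phi$ is real, has integral zero and lies in a fixed bounded subset of $C_c^\infty(\mathbb R)$, then
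$$\Big|\iint\phi_r(y-ax-c)\,d\sigma_1(x,y)\,d\sigma_2(a,c)\Big|^2\lesssim r^{-3}M_1M_2|\sigma_1||\sigma_2| .$$
\end{Lemma}

\begin{proof}
Let $G(a,c)=\int\phi_r(y-ax-c)\,d\sigma_1$. Plancherel's theorem in $c$, together with $\widetilde\phi(0)=0$, gives
\begin{align*}
\int_{-2}^2\!\int|G|^2\,dc\,da&\lesssim\int_{|\xi_1|\le2|\xi_2|}\frac{|\widetilde\phi(r\xi_2)|^2}{|\xi_2|}|\widetilde\sigma_1(\xi)|^2d\xi\\
&\lesssim r\int\frac{|\widetilde\sigma_1(\xi)|^2}{(1+r^2|\xi|^2)^2}\,d\xi\lesssim r^{-1}M_1|\sigma_1| .
\end{align*}
In the last step we used that $(1+|\xi|^2)^{-2}$ has a bounded and exponentially decaying Fourier transform. The same bound holds for $r^{i+j}\partial_a^i\partial_c^jG$ with $i+j\le2$, since these functions have the same form as $G$. Sobolev's inequality on the squares $S$ of an $r$-grid covering $[0,1]\times\mathbb R$ now gives $\sum_S\sup_S|G|^2\lesssim r^{-3}M_1|\sigma_1|$. As $\sum_S\sigma_2(S)^2\le M_2|\sigma_2|$, the Cauchy--Schwarz inequality finishes the proof.
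\end{proof}

\noindent For $u,w\in(0,1]$, a $(u,w)$-box is a set of triples of the form
$$\{iu\le x<(i+1)u,\quad jw\le a<(j+1)w,\quad luw\le y-jwx<(l+1)uw\}$$
with integers $i,j,l$. These boxes partition $\mathbb R^3$.

\begin{Lemma}\label{onesided}
Let $\sigma$ be a finite measure carried by a Borel set $\Omega\subset[-1,1]^3$. Suppose that
\begin{enumerate}
\item[(i)] $\Delta(\omega,\omega')\notin[0,\delta]$ whenever $\omega,\omega'\in\Omega$ and $x'<x$;
\item[(ii)] every $(u,w)$-box with $uw=\delta$ has mass at most $\delta$.
\end{enumerate}
Then $|\sigma|\le C_\varepsilon\delta^{-1/2-\varepsilon}$ for every $\varepsilon>0$.
\end{Lemma}

\noindent The reduction to a statement about a Lipschitz function is the scheme of \cite{CPZ}. The incidences found there may lie on either side of a point, so their theorem does not apply. We count ordered incidences, and we choose the scales by Rademacher's theorem.

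\begin{proof}
By (ii), $|\sigma|\lesssim\delta^{-1}$. So if the lemma fails, there are $\gamma>3/2$ and a sequence $\delta\to0$ with $|\sigma|\ge\delta^{1-\gamma}$. Along this sequence we write $X\lessapprox Y$ for $X\le\delta^{-o(1)}Y$.

\emph{Step 1: a Lipschitz function.} Let $m$ be a power of $2$ that tends to infinity so slowly that $(\log1/\delta)^{m^3}\lessapprox1$. Let $\mathcal T=\{(p,q):p,q\ge0,\ p+q\le1\}$, let $\mathcal T_m=\mathcal T\cap m^{-1}\mathbb Z^2$, and let $J=\operatorname{card}\mathcal T_m$. A box of type $(p,q)$ is a $(\delta^p,\delta^q)$-box. If $p'\le p$ and $q'\le q$, then a box of type $(p,q)$ meets $O(1)$ boxes of type $(p',q')$, and a box of type $(p',q')$ meets $O(\delta^{-2(p-p'+q-q')})$ boxes of type $(p,q)$. For $(p,q)\in\mathcal T_m$, take the common refinement of the partitions into boxes of all such types $(p',q')\in\mathcal T_m$, and call its parts the cells of type $(p,q)$. Cells are nested, and each box is a union of $\lessapprox1$ cells of its own type.

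For small $\delta$, at most $\delta^{-3}$ cells of each type meet $\Omega$. The cells of mass less than $\delta^4$ therefore carry less than half the mass. By pigeonholing, there are numbers $M_{p,q}$ and a set $\Omega_1$ of mass at least $|\sigma|/K$, where $K=(C\log1/\delta)^J$, such that every cell of type $(p,q)$ meeting $\Omega_1$ has $\sigma$-mass in $[M_{p,q},2M_{p,q})$. There are at most $|\sigma|/M_{p,q}$ such cells. Repeatedly delete from $\Omega_1$ any cell in which the remaining mass is positive but less than $M_{p,q}/(2JK)$. This removes mass at most $|\sigma|/(2K)$. Restrict $\sigma$ to what is left and normalize it to a probability measure. Cells of the same type with positive mass now have equal masses up to a factor $4JK\lessapprox1$.

Let $\delta^{F_\delta(p,q)}$ be the largest mass of a cell of type $(p,q)$. The counts above give, uniformly,
$$0\le F_\delta(p,q)-F_\delta(p',q')\le2(p-p'+q-q')+o(1).$$
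By the Arzel\`a--Ascoli argument, along a subsequence $\max_{\mathcal T_m}|F_\delta-F|\to0$ for a function $F$ on $\mathcal T$ that is non-decreasing and $2$-Lipschitz in each variable. We have $F(0,0)=0$, and (ii) gives $F\ge\gamma$ on the side $p+q=1$.

\emph{Step 2: an inequality for $F$.} For a base point $(p,q)$ put
\begin{gather*}
F_1(t)=F(p+t,q)-F(p,q),\qquad F_2(t)=F(p,q+t)-F(p,q),\\
F_{12}(t)=F(p+t,q+t)-F(p,q),\qquad S(t)=F_1(t)+F_2(t)-3t .
\end{gather*}
We claim that if $t>0$, $p+q+2t\le1$ and $F_{12}(t)>3t$, then
\begin{align}\label{key}
F_1(t)+F_2(t)-F_{12}(t)\ge\frac12\min_{t\le t'\le1-p-q}S(t').
\end{align}
By continuity we may assume that $p,q,t$ are dyadic rationals. Restrict $\sigma$ to one cell of type $(p,q)$ with positive mass, and normalize again. Map the $(u,w)$-box that contains it onto $[0,1)^3$ by
$$(x,y,a)\mapsto\Big(\frac xu-i,\ \frac{y-jwx}{uw}-l,\ \frac aw-j\Big).$$
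This divides $\Delta$ by $uw$, so (i) now holds with $\delta'=\delta^{1-p-q}$ in place of $\delta$. Put $r=\delta^t$. In the new coordinates we have three estimates.
\begin{enumerate}
\item[(a)] Uniformly for $t\le t'\le1-p-q$, a square of side $\delta^{t'}$ in the variables $(x,y)$ has mass $\lessapprox\delta^{F_1(t')}$, and one in the variables $(a,y-ax)$ has mass $\lessapprox\delta^{F_2(t')}$. Indeed, after $t'$ is rounded down to the grid, these sets are covered by $O(1)$ boxes of types $(p+t',q)$ and $(p,q+t')$ respectively.
\item[(b)] A cube of side $O(r)$ has mass $\lessapprox\delta^{F_{12}(t)-t}$, since it is covered by $O(1/r)$ boxes of type $(p+t,q+t)$.
\item[(c)] Cells of types $(p+t,q)$ and $(p,q+t)$ with positive mass have masses $\gtrapprox\delta^{F_1(t)}$ and $\gtrapprox\delta^{F_2(t)}$. In the former, $x$ and $y$ vary by at most $r$. In the latter, $a$ varies by at most $r$, and $|\Delta|\le2r$ for all pairs.
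\end{enumerate}

Consider the triples $(\omega',\omega'',\omega)$ such that $\omega',\omega''$ share a cell of type $(p+t,q)$, while $\omega'',\omega$ share a cell of type $(p,q+t)$ and $x>x''+4r$. For fixed $\omega''$, the part of the second cell where $|x-x''|\le4r$ lies in a cube of side $O(r)$. By (b) and (c) it is a negligible part of that cell, because $F_{12}(t)-t>2t\ge F_2(t)$. By symmetry, half of the remaining pairs $(\omega'',\omega)$ have $x>x''+4r$. So the triples have measure $\gtrapprox\delta^{F_1(t)+F_2(t)}$. Each satisfies $x-x'>r$ and $|\Delta(\omega,\omega')|\le4r$. Given $\omega$ and $\omega'$, the possible $\omega''$ lie in a cube of side $2r$. Using (b) once more,
\begin{align}\label{pairs}
(\sigma\times\sigma)\{x-x'>r,\ |\Delta(\omega,\omega')|\le4r\}\gtrapprox r\,\delta^{F_1(t)+F_2(t)-F_{12}(t)} .
\end{align}

Let $I$ run over the dyadic subintervals of $[0,1)$ of length at least $r$, with left and right halves $I^-$ and $I^+$. Define
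$$\mathcal B(\phi)=\sum_I\iint_{x'\in I^-,\ x\in I^+}\phi\big(\Delta(\omega,\omega')\big)\,d\sigma(\omega')\,d\sigma(\omega).$$
Every pair with $x-x'>r$ is counted, and every counted pair has $x'<x$. Take non-negative $\psi,\chi\in C_c^\infty(\mathbb R)$ of integral one, with $\psi>0$ on $[-4,4]$ and $\chi$ supported in $(0,1)$. By (\ref{pairs}) and (i),
$$\mathcal B(\psi_r)\gtrapprox\delta^{F_1(t)+F_2(t)-F_{12}(t)},\qquad\mathcal B(\chi_{\delta'})=0 .$$
Telescoping over dyadic scales writes $\psi_r-\chi_{\delta'}$ as a sum of $O(\log1/\delta)$ functions $\phi_{r'}$, with $\phi$ as in Lemma \ref{highlow} and $r'=\delta^{t'}\in[\delta',r]$. Apply that lemma to each $I$ and use (a). There are $O(\log1/\delta)$ lengths of $I$, and for each length $\sum_I\big(\sigma(x\in I^-)\sigma(x\in I^+)\big)^{1/2}\le1$. Hence $|\mathcal B(\phi_{r'})|\lessapprox\delta^{S(t')/2}$. Comparing exponents gives (\ref{key}).

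\emph{Step 3: no such $F$ exists.} Choose $\eta>0$ with $3/2+2\eta<\gamma$. The function $F-(3/2+2\eta)(p+q)$ vanishes at the origin and is positive on the side $p+q=1$. So it has a minimum at a point $(p_0,q_0)$ with $\lambda=1-p_0-q_0>0$. Replace $F$ by $\lambda^{-1}[F(p_0+\lambda p,q_0+\lambda q)-F(p_0,q_0)]$. This preserves the claim of Step 2, and now
$$(3/2+2\eta)(p+q)\le F(p,q)\le2(p+q)\qquad\text{on }\mathcal T.$$

Let $\kappa>0$ be small. Let $\mathcal A$ be the closed set of base points in $[0,\kappa+\kappa/\eta]^2$ at which
\begin{align}\label{sun}
F_{12}(t)\ge(3+\eta)t\qquad\text{for }0\le t\le(1-p-q)/2 .
\end{align}
For $0<h<\kappa$, the Lipschitz function $G(t)=F(h+t,t)-(3+\eta)t$ on $[0,(1-h)/2]$ satisfies $G(0)\le2\kappa$ and $G(t)\ge3\eta t$. It takes each value in $(2\kappa,3\kappa)$ for a last time $t\le\kappa/\eta$ and is larger afterwards. For these $t$ we have $(h+t,t)\in\mathcal A$. Since Lipschitz functions preserve null sets, $\mathcal A$ meets the line $p-q=h$ in a set of positive length. Thus $\mathcal A$ has positive area. By Rademacher's theorem it contains an interior point $(p,q)$ of $\mathcal T$ at which $F$ is differentiable. If $\kappa$ is small enough, then at this point $p+q\le1/2$ and
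$$S(t)\ge4\eta t-2F(p,q)>\eta t\qquad\text{for }t\ge1/4 .$$

Suppose that $S(t)>\eta t$ for all $t>0$. Then the right side of (\ref{key}) is at least $\eta t/2$, while the left side is $o(t)$ as $t\to0$ by differentiability. This is impossible. So there is a largest $t>0$ with $S(t)\le\eta t$, and $t<1/4$. For this $t$ the right side of (\ref{key}) is again at least $\eta t/2$. The left side equals $S(t)+3t-F_{12}(t)$, which is at most $0$ by (\ref{sun}). This contradiction proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exposed}]
Where $v_D(z)>0$, choose a free direction $e(z)$ with $\nu\cdot e\ge v_D/2$. This can be done measurably, using a countable dense set of directions. Among the coordinate frames obtained by rotation through multiples of $\pi/4$, there are two adjacent ones in which $e$ is a positive multiple of $-(1,a)$ with $|a|\le1$. In one of them $|\nu_2|\ge\sin(\pi/8)>1/3$. Allowing a reflection and a translation, we can therefore split $\{v_D>0\}$ into a bounded number of pieces, each of which has coordinates such that
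$$z=(x,y)\in[0,1/2]^2,\qquad e=-(1,a)/\sqrt{1+a^2},\qquad|a|\le1,\qquad\nu_2\ge1/3 .$$
Fix a piece, and let $\sigma$ be the image of $(\nu\cdot e)\,dz$ under $z\mapsto(x,y,a)$. It suffices to check the hypotheses of Lemma \ref{onesided} with $\delta/2$ in place of $\delta$.

The inner disc at a point $(x',y')$ of the piece contains the vertical segment of length $2\delta\nu_2\ge\delta/2$ below that point. If $x'<x$, the free unit segment from $(x,y)$ passes through $(x',y'-\Delta(\omega,\omega'))$. Hence $\Delta(\omega,\omega')\notin[0,\delta/2]$, which is (i).

Take a $(u,w)$-box with $uw=\delta/2$ and least slope $a_0$. On the corresponding part of $\partial D$ the function $y-a_0x$ is injective. Indeed, equal values at points with $x'<x$ would give $\Delta(\omega,\omega')=(a-a_0)(x-x')\in[0,\delta/2]$. Moreover
$$0<\nu\cdot e\le-\nu_1-a\nu_2\le-\nu_1-a_0\nu_2 ,$$
and the last expression is the modulus of the derivative of $y-a_0x$ along $\partial D$. By the area formula, the mass of the box is at most the length of the range of $y-a_0x$, which is at most $uw$. This is (ii).
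\end{proof}

\section{A camera and an estimator for class $H_+(\beta,L)$}

We use the FBP filter of \cite{TM,Ab},
$$K_\rho(s)=\frac1\pi\int_\mu^{\sqrt{\rho^{-2}+\mu^2}}r\cos(sr)\,dr,\qquad0<\rho\le1 .$$
For $x\in B$ put
$$k_\rho(x,\ell)=\frac1{4\pi}e^{\mu\sqrt{4-s^2}}\,e^{-\mu x\cdot\theta^\perp}K_\rho(x\cdot\theta-s)\quad\text{if }|s|\le1,$$
and $k_\rho(x,\ell)=0$ otherwise. Let $\mathcal K_\rho g(x)=\int_Zk_\rho(x,\ell)g(\ell)\,d\ell$.

\begin{Lemma}\label{fbp}
Uniformly for $f\in H_+(\beta,L)$, $g\in L^2(Z)$, $\ell\in Z$ and $0<\rho\le1$,
\begin{gather*}
\|\mathcal K_\rho g_f-f\|_{L^2(B)}\lesssim\rho^\beta,\qquad\|k_\rho(\cdot,\ell)\|_{L^2(B)}^2\lesssim\rho^{-3},\\
\|g_f\|_{H^{\beta+1/2}(Z)}\lesssim1,\qquad\|\mathcal K_\rho g\|_{L^2(B)}\lesssim\rho^{-1/2}\|g\|_{L^2(|s|\le1)} .
\end{gather*}
\end{Lemma}

\begin{proof}
By the FBP formula, $\mathcal K_\rho g_f$ is the restriction to $B$ of the function with Fourier transform $\widetilde f\,1_{|\xi|<1/\rho}$, see \cite[Section II.6]{Nat} or the proof of \cite[Theorem 1]{Ab}. This gives the first bound. The second follows from Plancherel's theorem.

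For $r\ge0$ the classical Radon transform $T_0$ is bounded from the functions in $H^r(\mathbb R^2)$ supported in $B$ to $H^{r+1/2}(Z)$, with derivatives in both variables \cite[Section II.5]{Nat}. The same is then true of
$$T_{\pm\mu}f=\sum_{\alpha\in\mathbb N_0^2}\frac{(\pm\mu\theta^\perp)^\alpha}{\alpha!}\,T_0(x^\alpha f),$$
because the norms of the multipliers grow at most exponentially in $|\alpha|$. This gives the third bound. Finally $|\widetilde K_\rho(\tau)|\lesssim\rho^{-1/2}|\tau|^{1/2}$, so $\|K_\rho\star T_{-\mu}u\|_{L^2(Z)}\lesssim\rho^{-1/2}\|u\|_{L^2(B)}$, where $\star$ is convolution in $s$. The last bound follows by duality.
\end{proof}

\noindent\textbf{The camera.} Fix $\varepsilon$, let $c$ be as in Theorem \ref{array}, and let $\rho\le c\sqrt\delta$. At rest, the detector is the union of the discs $D_i$ of that theorem, translated by $(5,0)$. The collimator is a single thin plate with a random code, an idea that goes back to Dicke \cite{Di}. Fix an integer $q>\beta+1/2$ and a function $\kappa:[-\frac12,\frac12]\to[-1,1]$ with
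$$\kappa_0=\int\kappa>0,\qquad\int u^i\kappa(u)\,du=0\quad(1\le i<q).$$
The plate lies on the line $x_1=3$. It consists of the intervals $I_j$ of length $\rho$ centred at the heights $j\rho$, for integers $j$ with $|j\rho|\le5$. At height $\zeta\in I_j$ it transmits the fraction $\frac12\big(1+\sigma_j\kappa(\zeta/\rho-j)\big)$, where $\sigma_j=\pm1$.

At time $t$ the plate and the detector are translated together by $(0,\eta)$ and then rotated about the origin through the angle $\psi$. We take $\eta$, $\psi$ and the $\sigma_j$ to be fixed measurable functions of $t$ which, under Lebesgue measure on $[0,1]$, are independent and uniform on $[-10,10]$, $[0,2\pi)$ and $\{-1,1\}$ respectively. This strategy does not depend on the data. Recorded points will be expressed in the rest frame.

\par\noindent\textbf{The estimator.} Let $\Gamma_i$ be the arc of $\partial D_i$ on which $\nu$ makes an angle at most $\pi/6$ with $-(1,a_i)$, and let $\Gamma=\bigcup\Gamma_i$. For $z\in\Gamma_i$, let $(\varphi(\zeta),s(\zeta))$ be the oriented line from $(3,\zeta)$ to $z$. At time $t$ it has moved to
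$$\ell_t(z,\zeta)=\big(\varphi(\zeta)+\psi,\ s(\zeta)+\eta\sin\varphi(\zeta)\big).$$
Let $\mathcal J(z)$ be the set of $j$ such that, for all $\zeta\in I_j$, the line at rest has slope within $c\sqrt\delta$ of $a_i$. Then $\operatorname{card}\mathcal J(z)\asymp\sqrt\delta/\rho$. By Theorem \ref{array}, a photon that passes the plate on one of these lines is recorded at $z$. Also
\begin{align}\label{mass}
\mathcal N:=\rho\int_\Gamma\operatorname{card}\mathcal J(z)\,dz\asymp N\delta^{3/2}\gtrsim\delta^\varepsilon .
\end{align}
On these lines $|\sin\varphi|\ge2/3$, and $d\ell=J(z,\zeta)\,dz\,d\zeta$ with $J=|\nu\cdot\theta^\perp||\varphi'(\zeta)|\asymp1$. The derivatives of $\varphi$, $s$ and $J$ in $\zeta$ up to order $q$ are uniformly bounded. At rest the lines cross the vertical axis at heights in $[-7,7]$. Hence, for uniform $t$, the line $\ell_t(z,j\rho)$ has the constant density $1/(40\pi|\sin\varphi(j\rho)|)$ on $\{|s|\le1\}$. We put
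$$c_j(z)=\frac{80\pi|\sin\varphi(j\rho)|}{\kappa_0J(z,j\rho)}\asymp1$$
and define, for $x\in B$,
\begin{align}\label{estimator}
f_n^*(x)=\frac1{n\mathcal N}\sum_{\substack{\text{records }(t,z)\\ z\in\Gamma}}\ \sum_{j\in\mathcal J(z)}c_j(z)\,\sigma_j(t)\,k_\rho\big(x,\ell_t(z,j\rho)\big).
\end{align}
Outside $B$ we set $f_n^*=0$.

\begin{Lemma}\label{biasvar}
Uniformly over $H_+(\beta,L)$,
$$\|E_ff_n^*-f\|_2\lesssim\rho^\beta,\qquad\int_B\operatorname{Var}_ff_n^*(x)\,dx\lesssim\frac{\delta^{1/2-2\varepsilon}}{n\rho^4}.$$
\end{Lemma}

\begin{proof}
We compute the mean by Campbell's formula and average over the signs first. In the term with index $j$, a photon that does not cross $I_j$ contributes nothing, since its transmission does not depend on $\sigma_j$. For $\zeta\in I_j$, the average of $\sigma_j$ times the transmission is $\kappa(\zeta/\rho-j)/2$. Averaging next over $\eta$ and $\psi$, we find
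\begin{align}\label{mean}
E_ff_n^*=\frac\rho{\mathcal N}\int_\Gamma\sum_{j\in\mathcal J(z)}\mathcal K_\rho(A_{z,j}\,g_f)\,dz,
\end{align}
where
$$A_{z,j}\,g(\ell)=\frac1{\kappa_0}\int\kappa(u)\frac{J(z,j\rho+\rho u)}{J(z,j\rho)}\,g(\Phi_{\rho u}\ell)\,du .$$
Here $\Phi_h$ is the map of $Z$ that sends $\ell_t(z,j\rho)$ to $\ell_t(z,j\rho+h)$ for all $\eta$ and $\psi$. It is a translation in $\varphi$ and an affine map in $s$ with slope $\asymp1$. Its coefficients have bounded derivatives in $h$, and $\Phi_0$ is the identity. It follows that
$$\|A_{z,j}\,g-g\|_{L^2(|s|\le1)}\lesssim\rho^r\|g\|_{H^r(Z)}\qquad(0\le r\le q).$$
Indeed, for $r=0$ this is a change of variables. For $r=q$ it follows from Taylor's formula in $h$ with integral remainder and the vanishing moments of $\kappa$. The other cases follow by interpolation. Take $r=\beta+1/2$. By Lemma \ref{fbp}, each function $\mathcal K_\rho(A_{z,j}\,g_f)$ is within $C\rho^\beta$ of $f$ in $L^2(B)$. So is their average (\ref{mean}).

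We turn to the variance. Let $\lambda_0(z)\,dz$ be the measure of the oriented lines that first meet the detector at rest in $dz$. Its total mass is $\lesssim1$, because the detector lies in a fixed square. Since $g_f$ is bounded, the records have intensity at most $Cn\lambda_0(z)\,dt\,dz$. Insert this bound into the variance formula for a Poisson sum, and then average over the signs, which removes the cross terms. This gives
\begin{align*}
\int_B\operatorname{Var}_ff_n^*(x)\,dx&\lesssim\frac1{n\mathcal N^2}\int_0^1\!\!\int_\Gamma\sum_{j\in\mathcal J(z)}\big\|k_\rho\big(\cdot,\ell_t(z,j\rho)\big)\big\|_{L^2(B)}^2\lambda_0(z)\,dz\,dt\\
&\lesssim\frac1{n\mathcal N^2}\cdot\frac{\sqrt\delta}\rho\cdot\rho^{-3}.
\end{align*}
Now use (\ref{mass}).
\end{proof}

\begin{theorem}\label{upper}
Build the camera above from discs of radius $\delta_n$, and let $\rho=c\,(\sqrt{\delta_n}/n)^{1/(2\beta+4)}$. Then the detector is $\delta$-thick, and
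$$\sup_{f\in H_+(\beta,L)}E_f\|f_n^*-f\|_2^2\le C\,\delta_n^{-2\varepsilon}\,\Psi_n^2(\delta).$$
\end{theorem}

\begin{proof}
The first claim holds because $\delta_n\ge\delta$. By (\ref{rate}) we have $n\ge\delta_n^{-\beta-3/2}$, so $\rho\le c\sqrt{\delta_n}$ and Lemma \ref{biasvar} applies. Both $\rho^{2\beta}$ and $\sqrt{\delta_n}/(n\rho^4)$ are constant multiples of $\Psi_n^2(\delta)$.
\end{proof}

\section{Optimality of the camera and the estimator}

We now show that the exposed length limits the information that a camera can collect. We use Assouad's method \cite[Section 2.7]{Ts} and bound the sum of the Kullback distances over all coordinates at once. This device is familiar from adaptive sensing \cite{ACD} and from estimation under communication constraints \cite{BHO}.

\begin{theorem}\label{lower}
Let $1\le V\le\infty$. For every strategy whose detectors all satisfy $V(D)\le V$, and for every estimator,
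$$\sup_{f\in H_+(\beta,L)}E_f\|\hat f_n-f\|_2^2\ge c_0\max\big\{(nV)^{-\beta/(\beta+2)},\ n^{-2\beta/(2\beta+3)}\big\},$$
where $c_0>0$ depends only on $\beta$, $L$ and $\mu$.
\end{theorem}

\begin{proof}
Let $h=\max\{(nV)^{-1/(2\beta+4)},n^{-1/(2\beta+3)}\}$. Choose $M\asymp h^{-2}$ disjoint discs $U_k\subset\frac12B$ of radius $h/4$, with centres $x_k$. Fix a non-zero smooth function $\eta$ with values in $[0,1]$ and support in $\frac14B$, and put $\eta_k(x)=h^\beta\eta((x-x_k)/h)$. Fix also a smooth $f_0\ge0$ that is supported in $B$ and equals $1$ on $\frac34B$. For $b\in\{0,1\}^M$ let
$$f_b=A\Big(f_0+\sum_kb_k\eta_k\Big).$$
The sum has $H^r$ norm $\lesssim h^{\beta-r}$ for each fixed integer $r\ge0$, and hence bounded $H^\beta$ norm by interpolation. So $f_b\in H_+(\beta,L)$ if the constant $A>0$ is small. The constants $C$ below do not depend on $A$. Let $b^k$ be $b$ with its $k$-th entry changed.

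First fix one camera $(D,m)$. A photon recorded at $z$ was emitted at a point $x=z+re\in B$, where $r\ge1$ and $e$ is free. Using $d\ell=(\nu\cdot e)\,dz\,de$ and polar coordinates about $z$, the intensity of the records is
$$\lambda_b(z)=n\int_Bf_b(x)W_z(x)\,dx,\qquad0\le W_z\le v_D(z).$$
Here $W_z(x)$ vanishes if $x$ is hidden from $z$. Otherwise it is $(\nu\cdot e)/r$ times the probability of passing the body and the collimator. Since $f_b\le2f_{b^k}\le4f_b$, the intensities $\lambda_b$ and $\lambda_{b^k}$ vanish together. Put
$$X_k=\int_{\partial D}\frac{(\lambda_b-\lambda_{b^k})^2}{\lambda_{b^k}}\,dz .$$
We have
$$\lambda_{b^k}(z)\ge nA\int_{\frac12B}W_z,\qquad\Big(\int\eta_kW_z\Big)^2\le h^{\beta+2}v_D(z)\cdot h^\beta\int_{U_k}W_z .$$
As the $U_k$ are disjoint, it follows that
\begin{align}\label{first}
\sum_kX_k\le Anh^{2\beta+2}\,V(D).
\end{align}
For a second bound, apply the Cauchy--Schwarz inequality to the integral over the lines that arrive at $z$. Each line arrives at one point at most, so
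\begin{align}\label{second}
X_k\le n\int_Z\frac{A^2g_{\eta_k}^2}{g_{f_{b^k}}}\,d\ell\le CAnh^{2\beta+3}.
\end{align}
Here we used that the lines meeting $U_k$ have measure $\lesssim h$, and that on them $g_{\eta_k}\lesssim h^{\beta+1}$ and $g_{f_{b^k}}\gtrsim A$. By (\ref{first}), (\ref{second}) and the choice of $h$, every admissible camera satisfies
\begin{align}\label{both}
\frac1M\sum_kX_k\le CAn\min\{Vh^{2\beta+4},h^{2\beta+3}\}\le CA .
\end{align}

Now let $P_b$ be the law of all the records under the given strategy. Given the past, the records in each time interval form a Poisson process. The Kullback distance between Poisson processes with intensities $\lambda$ and $\lambda'$ is
$$\int\big(\lambda\log(\lambda/\lambda')-\lambda+\lambda'\big)\le\int(\lambda-\lambda')^2/\lambda' .$$
By the chain rule, the Kullback distance $I(P_b,P_{b^k})$ is at most $E_b\int_0^1X_k(t)\,dt$, where $X_k(t)$ refers to the camera used at time $t$. The expectation is under $P_b$ for every $k$. So (\ref{both}) gives $M^{-1}\sum_kI(P_b,P_{b^k})\le CA$. Fix $A$ so small that $CA\le1/2$. By the inequalities of Pinsker and Jensen, the total variation distances satisfy $M^{-1}\sum_k\operatorname{TV}(P_b,P_{b^k})\le1/2$ for every $b$.

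Guess $b_k$ by choosing the one of the two possible restrictions of $f_b$ to $U_k$ that is nearer to $\hat f_n$ in $L^2(U_k)$. A wrong guess implies a squared error of at least $A^2\|\eta_k\|_2^2/4$ on $U_k$. The probabilities of a wrong guess under $P_b$ and $P_{b^k}$ add up to at least $1-\operatorname{TV}(P_b,P_{b^k})$. Averaging over $b$,
$$\max_bE_b\|\hat f_n-f_b\|_2^2\ge\frac{A^2M\|\eta_1\|_2^2}{16}\gtrsim h^{2\beta}.\qedhere$$
\end{proof}

\begin{theorem}\label{main}
For every $\varepsilon>0$ there are positive constants $C_1$ and $C_2$, depending only on $\varepsilon$, $\beta$, $L$ and $\mu$, such that for all $0<\delta\le1/10$ and $n\ge10^{\beta+3/2}$,
$$C_1\,\delta_n^{\varepsilon}\,\Psi_n^2(\delta)\le r_n(\delta)\le C_2\,\delta_n^{-\varepsilon}\,\Psi_n^2(\delta).$$
The upper bound is attained by the linear estimator (\ref{estimator}), with a strategy that does not depend on the data.
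\end{theorem}

\begin{proof}
We may assume $\varepsilon<1$. The upper bound is Theorem \ref{upper} with $\varepsilon/2$ in place of $\varepsilon$. By Theorem \ref{exposed}, Theorem \ref{lower} applies with $V=C\delta^{-1/2-\varepsilon}$. Its first term gives the lower bound when $\delta_n=\delta$. Its second term equals $\Psi_n^2(\delta)$ when $\delta_n>\delta$.
\end{proof}

\begin{remark}
For fixed $\delta$, Theorem \ref{main} gives the exact order $n^{-2\beta/(2\beta+4)}$. By Theorem \ref{lower}, no detector of bounded perimeter can improve on this order, whatever its thickness and however its collimator is coded or adapted. It is attained by a fixed array of discs behind a coded plate. Conventional SPECT is therefore more ill-posed, by half a derivative, than the model of \cite{Ab}.
\end{remark}

\begin{remark}
If $\delta=n^{-\tau}$ with $0<\tau\le2/(2\beta+3)$, then $r_n(\delta)=n^{-\beta(2+\tau)/(2\beta+4)+o(1)}$. For example, crystals whose radius equals the bandwidth give $n^{-4\beta/(4\beta+7)+o(1)}$. The rate $n^{-2\beta/(2\beta+3)}$ of \cite{Ab} is reached up to $n^{o(1)}$ if and only if $\delta\le n^{-2/(2\beta+3)+o(1)}$. That is, the crystals must be as small as the square of the bandwidth.
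\end{remark}

\begin{remark}
The model is planar, with perfect absorption and no scattering. The constants in Theorem \ref{array} deteriorate quickly as $\varepsilon\to0$, so the construction identifies the limit of self-collimation and is not a practical design. We do not know whether the factors $\delta_n^{\pm\varepsilon}$ can be replaced by logarithms.
\end{remark}

\end{document}
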